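\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\oX}{\overline{X}}
\newcommand{\oU}{\overline{U}}
\newcommand{\oV}{\overline{V}}
\newcommand{\oG}{\overline{G}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\argmin}{argmin}

\title{The exact noise threshold for the KL property of exponent $1/2$ of
$\ell_{2,0}$-norm and DC regularized factorizations}
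\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $\ell_{2,0}$-norm regularized factorization of rank regularized loss minimization and its DC surrogates. Bi, Tao and Pan proved the KL property of exponent $1/2$ at their global minimizers for noiseless least squares, under a hypothesis that forces the restricted condition number below $1.001$. They left the noisy case open. We allow a general smooth loss with any finite restricted condition number, and determine the exact worst-case noise tolerance. Let $\alpha<\beta$ be the restricted curvature bounds and $\sigma$ the least nonzero singular value of the true rank-$r$ matrix. The exponent $1/2$ holds at the global minimizers of rank $r$ when the noise has norm less than $\alpha\sigma/\sqrt{\alpha+\beta}$. At this level every exponent below $3/4$ can fail, and at less than $\sqrt2$ times this level every exponent below $1-2^{-r-1}$ can fail. We also find the exact threshold when the noise is measured by the gradient of the loss.
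\end{abstract}

\section{Introduction}

Equip $\R^{m\times n}$, $m\le n$, with the trace inner product and the Frobenius norm $\|\cdot\|_F$. In low-rank matrix recovery, an unknown matrix $M$ of rank $r\ge1$ is estimated from observations whose misfit is measured by a smooth loss $f:\R^{m\times n}\to\R_+$. The basic example, with a linear sampling operator $\mathcal A$ and a noise vector $\omega$, is
\begin{equation}\label{LS}
 f(X)=\tfrac12\|\mathcal A(X)-b\|^2,\qquad b=\mathcal A(M)+\omega .
\end{equation}
If only an upper bound $\kappa\ge r$ is known, one may minimize $\nu f(X)+\rank(X)$ with $\nu>0$. Bi, Tao and Pan \cite{BTP} proposed to do so in the factors $U\in\R^{m\times\kappa}$ and $V\in\R^{n\times\kappa}$. With $\mu>0$ and
\[
 F(U,V):=\nu f(UV^\T)+\tfrac{\mu}{4}\|U^\T U-V^\T V\|_F^2,
\]
their objective function and its difference-of-convex (DC) surrogate are
\begin{align*}
 \Psi(U,V)&:=F(U,V)+\tfrac12\big(\|U\|_{2,0}+\|V\|_{2,0}\big),\\
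 \Theta_\rho(U,V)&:=F(U,V)+\tfrac12\textstyle\sum_{j=1}^{\kappa}
 \big[\theta(\rho\|U_j\|)+\theta(\rho\|V_j\|)\big].
\end{align*}
Here $\|U\|_{2,0}$ counts the nonzero columns $U_j$ of $U$, $\rho>0$, and $\theta$ is the concave function recalled in Section~\ref{sec2}.

\medskip

The Kurdyka--{\L}ojasiewicz (KL) property of exponent $1/2$ yields local linear convergence of standard descent methods \cite{ABRS}. Write $\sigma_i=\sigma_i(M)$. The main result of \cite{BTP} (Theorems 4.1 and 4.2 there) establishes this property at the global minimizers of $\Psi$ and $\Theta_\rho$ for the loss \eqref{LS}, provided that
\begin{equation}\label{old}
 \omega=0,\qquad \nu\alpha\sigma_r^2>4,\qquad
 \frac{\beta}{\alpha}<\frac{128\sigma_1^2(4\sigma_1+\sigma_r)^2+\sigma_r^4}
 {128\sigma_1^2(4\sigma_1+\sigma_r)^2-\sigma_r^4},
\end{equation}
where $\alpha,\beta$ are the extreme $2r$-restricted eigenvalues of $\mathcal A^*\mathcal A$. The last bound never exceeds $3201/3199$. The noisy case is posed there as a topic for further work.

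\medskip

For noiseless data and $\kappa=r$, it is now known that the smooth factored loss has exponent $1/2$ for every restricted isometry constant below one; see Bi, Zhang and Lavaei \cite{BZL} and Josz and Ouyang \cite{JO}. Less is known when the residual does not vanish. Josz and Ouyang settle full sampling, but leave open the sensing problem whose target has rank larger than $\kappa$ \cite[Table 1]{JO}. With noise, Tao, Pan and Bi \cite{TPB} obtain exponent $1/2$ for the squared Frobenius regularizer at global minimizers under full sampling, and at a class of critical points under partial sampling. Chen, Sun and Zhang \cite{CSZ} treat a class of critical points of a Schatten-$q$ model with $\kappa=r$. Ma and Sojoudi \cite{MS} allow any isometry constant, but prove linear convergence only up to an error floor, unless the unconstrained minimizer has low rank.

Closest to our approach, Ha, Liu and Barber \cite{HLB}, following \cite{BH}, prove local guarantees under arbitrary conditioning by \emph{assuming} that $\|\nabla f(\oX)\|<\alpha\sigma_r(\oX)$ at the unknown best fit $\oX$ of rank $r$. Sufficient noise bounds for related uniqueness and landscape statements appear in \cite{CGO,UV}. To our knowledge, the exact noise level up to which the exponent $1/2$ persists has not been determined.

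\medskip

We determine this level for every ratio $\beta/\alpha>1$. For the loss \eqref{LS}, the exponent $1/2$ holds at all global minimizers with a product of rank $r$ if
\begin{equation}\label{new}
 \|\omega\|<\frac{\alpha\sigma_r}{\sqrt{\alpha+\beta}}
 \qquad\text{or}\qquad
 \Big(\sum_{i\le 2r+1}\sigma_i^2(\mathcal A^*\omega)\Big)^{1/2}
 <\alpha\sigma_r\sqrt{\frac{2\alpha}{3\alpha+\beta}},
\end{equation}
where the second condition uses restricted eigenvalues of order $2r+1$. Theorems~\ref{main} and \ref{mainDC} prove this for general smooth losses, with an explicit modulus that does not involve $\sigma_1$. By Theorem~\ref{sharp}, the conclusion can fail when either inequality becomes an equality. Corollary~\ref{iff} then gives a necessary and sufficient condition on the noise level and $\nu$ under which all global minimizers are guaranteed to have rank $r$ and exponent $1/2$. Without noise, it replaces the two inequalities in \eqref{old} by $\nu\alpha\sigma_r^2>2$.

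The main step is a gap estimate. Under \eqref{new}, the ratio $\|\nabla f(X)\|/\sigma_r(X)$ at a best fit $X$ cannot lie in a certain interval with right endpoint $\alpha$. We deform $f$ into a noiseless loss and show that the ratio cannot cross this interval.

\section{Notation and preliminaries}\label{sec2}

We write $\|X\|$ and $\|X\|_*$ for the spectral and nuclear norms, $X^\dagger$ for the pseudoinverse, $\|X\|_{(k)}:=(\sum_{i\le k}\sigma_i^2(X))^{1/2}$ with $\sigma_i(X)=0$ for $i>m$, and $\Omega_k:=\{X\mid\rank(X)\le k\}$. For $J\subseteq\{1,\dots,\kappa\}$, let $\mathcal S_J$ be the subspace of pairs $(U,V)$ whose columns outside $J$ vanish. Given $0<\alpha\le\beta$, we put throughout
\[
 c:=\tfrac12(\beta+\alpha),\qquad d:=\tfrac12(\beta-\alpha),\qquad \lambda:=\sqrt{2/\nu}.
\]
As in \cite{BTP}, let $\phi$ be convex and finite on a neighborhood of $[0,1]$, with $\phi(1)=1$ and $\min_{[0,1]}\phi=0$, and let $\theta(t):=\min_{w\in[0,1]}\{\phi(w)+(1-w)t\}$ for $t\ge0$. Then $\theta$ is continuous, concave and nondecreasing, $\theta(0)=0$, and $\theta(t)=1$ for $t\ge t_\phi:=\phi'_-(1)>0$. Hence
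\begin{equation}\label{theta}
 \min\{1,t/t_\phi\}\le\theta(t)\le1 .
\end{equation}

\subsection{Generalized subdifferentials}

A vector $\xi$ is a regular subgradient of $g$ at $x$ if $g(y)\ge g(x)+\langle\xi,y-x\rangle+o(\|y-x\|)$. The limiting subdifferential $\partial g(x)$ consists of the limits of regular subgradients at points $x^k\to x$ with $g(x^k)\to g(x)$ \cite[Definition 8.3]{RW}. We need the following variant of \cite[Lemma 4.1]{BTP}.

\begin{lemma}\label{subdiff}
Let $(U,V)\in\mathcal S_J$ with $U_j\ne0$ and $V_j\ne0$ for all $j\in J$. Put $G=\nabla f(UV^\T)$ and $B=U^\T U-V^\T V$. Then $\nabla F(U,V)\in\mathcal S_J$, $\Psi(U,V)=F(U,V)+|J|$, and
\begin{align*}
 \dist^2(0,\partial\Psi(U,V))&=\|\nabla F(U,V)\|_F^2\\
 &=\nu^2\big(\|GV\|_F^2+\|G^\T U\|_F^2\big)+\mu^2\big(\|UB\|_F^2+\|VB\|_F^2\big).
\end{align*}
The same holds for $\Theta_\rho$ if $\rho\min\{\|U_j\|,\|V_j\|\}>t_\phi$ for all $j\in J$.
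\end{lemma}
\begin{proof}
We have $\nabla F(U,V)=(\nu GV+\mu UB,\ \nu G^\T U-\mu VB)\in\mathcal S_J$. The cross terms in its squared norm cancel because $B$ is symmetric. Near $(U,V)$ the regularizer does not depend on the columns in $J$, so every subgradient agrees with $\nabla F(U,V)$ in those columns. The regularizer has a local minimum at $(U,V)$, so $\nabla F(U,V)$ is itself a subgradient.
\end{proof}

\subsection{Kurdyka--{\L}ojasiewicz property}

\begin{definition}
A function $g$ has the KL property of exponent $\vartheta\in[0,1)$ at $\overline x$, with modulus $\gamma>0$, if for some $\eta>0$ and all $x$ near $\overline x$ with $0<g(x)-g(\overline x)<\eta$,
\[
 \dist^2(0,\partial g(x))\ge\gamma\,[g(x)-g(\overline x)]^{2\vartheta}.
\]
\end{definition}

The next implication is classical; see, e.g., \cite[Fact 2.5]{JO}.

\begin{lemma}\label{growth}
If a $C^1$ function $g$ on a Euclidean space has the KL property of exponent $\vartheta$ at a global minimizer $\overline x$, then $\dist(x,\argmin g)=O([g(x)-g(\overline x)]^{1-\vartheta})$ as $x\to\overline x$.
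\end{lemma}
\begin{proof}
Let $h=(g-g(\overline x))^{1-\vartheta}$. There are $a>0$ and a neighborhood of $\overline x$ on which $\|\nabla h\|>a$ wherever $h>0$. A minimizer $y$ of $h+a\|\cdot-x\|$ satisfies $a\|y-x\|\le h(x)$, so it lies in this neighborhood when $x$ is close to $\overline x$. Then $h(y)=0$, since otherwise minimality would give $\|\nabla h(y)\|\le a$.
\end{proof}

\subsection{Restricted strong convexity and smoothness}

\begin{definition}
For $k\ge1$, let $\mathscr F_k(\alpha,\beta)$ be the class of $C^1$ functions $f:\R^{m\times n}\to\R_+$ such that, whenever $\rank(Y-X)\le k$,
\begin{equation}\label{RSC}
 \tfrac\alpha2\|Y-X\|_F^2\le f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle\le\tfrac\beta2\|Y-X\|_F^2 .
\end{equation}
\end{definition}

For the loss \eqref{LS}, this says that $\alpha\|X\|_F^2\le\|\mathcal A(X)\|^2\le\beta\|X\|_F^2$ on $\Omega_k$. The following lemma gives restricted versions of standard inequalities \cite[Section 2.1]{Nes}.

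\begin{lemma}\label{smooth}
Let $f\in\mathscr F_k(\alpha,\beta)$.

{\rm(i)} $\|\nabla f(X)\|^2\le2\beta f(X)$, and $\sqrt{2f(X+R)}\le\sqrt{2f(X)}+\sqrt\beta\|R\|_F$ for $R\in\Omega_1$.

{\rm(ii)} Put $\Delta=X-Y$ and $D=\nabla f(X)-\nabla f(Y)$. Let $\Pi$ be an orthogonal projector on $\R^m$ of rank at most $k$ with $\Pi\Delta=\Delta$. Then, for every $R$ with $\Pi R=R$,
\begin{equation}\label{interp}
 \langle\nabla f(X),\Delta\rangle+\langle D-\alpha\Delta,R\rangle
 \ge f(X)-f(Y)+\tfrac\alpha2\|\Delta\|_F^2-d\|R\|_F^2 .
\end{equation}
Moreover, $\|\Pi D-c\Delta\|_F\le d\|\Delta\|_F$.
\end{lemma}
\begin{proof}
(i) Let $(u,v)$ be a leading singular pair of $\nabla f(X)$ and $g=\|\nabla f(X)\|$. Then $0\le f(X-\beta^{-1}g\,uv^\T)\le f(X)-g^2/(2\beta)$. For $R\in\Omega_1$ it follows that
\[
 2f(X+R)\le2f(X)+2g\|R\|_F+\beta\|R\|_F^2\le\big(\sqrt{2f(X)}+\sqrt\beta\|R\|_F\big)^2 .
\]
(ii) For $h=f-\frac\alpha2\|\cdot\|_F^2$, the inequalities \eqref{RSC} give
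\[
 h(X)-\langle\nabla h(X),\Delta+R\rangle\le h(Y-R)\le h(Y)-\langle\nabla h(Y),R\rangle+d\|R\|_F^2,
\]
which rearranges to \eqref{interp}. Put $D'=\Pi D-\alpha\Delta$. Adding \eqref{interp} to its version for $(Y,X,-R)$ gives $\langle D',\Delta+2R\rangle\ge-2d\|R\|_F^2$. If $d=0$, this forces $D'=0$. Otherwise $R=-D'/(2d)$ gives $\|D'\|_F^2\le2d\langle D',\Delta\rangle$. In both cases $\|D'-d\Delta\|_F\le d\|\Delta\|_F$, and $c=\alpha+d$.
\end{proof}

We also use Mirsky's inequality $\|Y-Z\|_F^2\ge\sum_i(\sigma_i(Y)-\sigma_i(Z))^2$ \cite{Mir}. It refines the curvature bound for $\Omega_r$ used in \cite{BH,HLB} by a remainder term, which the exact threshold requires.

\begin{lemma}\label{mirsky}
Let $X\in\Omega_r$, $X^\T G=0$, $GX^\T=0$ and $\|G\|\le a\sigma_r(X)$ with $a>0$. For every $Y$ of rank $k$,
\[
 2\langle G,Y-X\rangle+a\|Y-X\|_F^2\ge a\sum_{i\le r}\big(\sigma_i(Y)-\sigma_i(X)\big)^2
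 -\max\{k-r,0\}\frac{\|G\|^2}{a}.
\]
\end{lemma}
\begin{proof}
Let $Z=X-G/a$. The left side equals $a\|Y-Z\|_F^2-\|G\|_F^2/a$. By the hypotheses, $\sigma_i(Z)=\sigma_i(X)$ for $i\le r$ and $\sigma_{r+i}(Z)=\sigma_i(G)/a$ for $i\ge1$. Apply Mirsky's inequality and drop the terms with $r<i\le k$.
\end{proof}

\section{Factored reformulations}

This section identifies the global minimizers of $\Psi$ and $\Theta_\rho$. The noise is measured in one of two ways.

\begin{assumption}\label{ass}
The matrix $M$ has rank $r\le\kappa$, $\sigma:=\sigma_r(M)$, $\eps\ge0$, and one of the following holds.
\begin{itemize}
\item[\rm(A)] $f\in\mathscr F_{2r}(\alpha,\beta)$ and $\sqrt{2f(M)}\le\eps$. In this case $L:=\beta$.
\item[\rm(B)] $f\in\mathscr F_{2r+1}(\alpha,\beta)$ and $\|\nabla f(M)\|_{(2r+1)}\le\sqrt\alpha\,\eps$. In this case $L:=c$.
\end{itemize}
\end{assumption}

Define
\begin{equation}\label{tau}
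 \tau:=\frac{\alpha\sigma}{\sqrt{\alpha+L}},\qquad\text{so that}\qquad
 \tau^2=\min_{s\in\R}\Big\{\frac{\alpha^2s^2}{L}+\alpha(\sigma-s)^2\Big\}.
\end{equation}
The minimum is attained at $s=L\sigma/(\alpha+L)$, and $\tau^2\le\alpha\sigma^2/2$. For the loss \eqref{LS}, the condition $\eps<\tau$ gives the two alternatives in \eqref{new}.

\subsection{The best fit of rank $r$}

Let $X$ minimize $f$ on $\Omega_r$ and let $G=\nabla f(X)$. Differentiating along the curves $X(I+tC)$ and $(I+tC')X$, which stay in $\Omega_r$, gives $X^\T G=0$ and $GX^\T=0$. We first prove the gap estimate.

\begin{lemma}\label{gap}
Under Assumption~\ref{ass}, let $X$ minimize $f$ on $\Omega_r$, and put $G=\nabla f(X)$ and $s=\sigma_r(X)$. If $\|G\|\le\alpha s$, then $\|G\|\le(\eps/\tau)\alpha s$ and $|s-\sigma|\le\eps/\sqrt\alpha$.
\end{lemma}
\begin{proof}
Put $\Delta=X-M$. We claim that
\begin{equation}\label{key}
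 \eps^2\ge\|G\|^2/L-2\langle G,\Delta\rangle+\alpha\|\Delta\|_F^2 .
\end{equation}
In case (A), $\eps^2\ge2f(M)\ge2f(X)-2\langle G,\Delta\rangle+\alpha\|\Delta\|_F^2$, and Lemma~\ref{smooth}(i) gives \eqref{key}.

In case (B), let $\Pi$ project onto the span of the columns of $X$, the columns of $M$, and a leading left singular vector of $G$. Its rank is at most $2r+1$. Thus $\|\Pi\nabla f(M)\|_F\le\sqrt\alpha\,\eps$, while $\|\Pi G\|_F\ge\|G\|$. Lemma~\ref{smooth}(ii) and the Cauchy--Schwarz inequality give
\begin{align*}
 \|G\|^2-2c\langle G,\Delta\rangle+c^2\|\Delta\|_F^2&\le\|\Pi G-c\Delta\|_F^2\\
 &\le\big(d\|\Delta\|_F+\sqrt\alpha\,\eps\big)^2\le(d+\alpha)\big(d\|\Delta\|_F^2+\eps^2\big).
\end{align*}
Dividing by $c=d+\alpha$ proves \eqref{key}.

By Lemma~\ref{mirsky} with $a=\alpha$ and $Y=M$, the inequality \eqref{key} implies $\eps^2\ge\|G\|^2/L+\alpha(\sigma-s)^2$. This bounds $|s-\sigma|$. Write $\|G\|=t\alpha s$ with $t\in[0,1]$. Then \eqref{tau} yields
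$\eps^2\ge t^2[\alpha^2s^2/L+\alpha(\sigma-s)^2]\ge t^2\tau^2$.
\end{proof}

\begin{proposition}\label{fit}
Let Assumption~\ref{ass} hold with $\eps<\tau$, and put $\ha:=\alpha(1-\eps/\tau)$. Then $f$ has a unique minimizer $\oX$ on $\Omega_r$. With $s:=\sigma_r(\oX)$ and $\oG:=\nabla f(\oX)$, we have $s\ge\sigma-\eps/\sqrt\alpha>0$, $\|\oG\|\le(\alpha-\ha)s$, and
\begin{equation}\label{QG}
 f(Y)-f(\oX)\ge\tfrac12\ha\|Y-\oX\|_F^2\qquad\forall\,Y\in\Omega_r .
\end{equation}
\end{proposition}
\begin{proof}
For $t\in[0,1]$ let $f_t=tf+(1-t)\frac\alpha2\|\cdot-M\|_F^2$. Each $f_t$ satisfies Assumption~\ref{ass} with the same $M,\alpha,\beta,\eps$. For $X\in\Omega_r$,
\[
 f_t(X)-f_t(M)\ge\tfrac\alpha2\|X-M\|_F^2-\|\nabla f(M)\|_F\|X-M\|_F .
\]
Hence each $f_t$ attains its minimum on $\Omega_r$, and the closed set
$\Gamma=\{(t,X)\mid X\text{ minimizes }f_t\text{ on }\Omega_r\}$ is compact. Therefore the sets
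\begin{align*}
 T_1&=\{t\mid \|\nabla f_t(X)\|\le(\alpha-\ha)\sigma_r(X)\text{ for some }X\text{ with }(t,X)\in\Gamma\},\\
 T_2&=\{t\mid \|\nabla f_t(X)\|\ge\alpha\sigma_r(X)\text{ for some }X\text{ with }(t,X)\in\Gamma\}
\end{align*}
are closed. By Lemma~\ref{gap} they cover $[0,1]$.

Let $t\in T_1$, with a corresponding minimizer $X$. Lemma~\ref{gap} gives $\sigma_r(X)\ge\sigma-\eps/\sqrt\alpha>0$. For $Y\in\Omega_r$ we have $2\langle\nabla f_t(X),Y-X\rangle\ge-(\alpha-\ha)\|Y-X\|_F^2$. Indeed, this is trivial if $\ha=\alpha$, and follows from Lemma~\ref{mirsky} otherwise. By \eqref{RSC}, $f_t(Y)-f_t(X)\ge\frac12\ha\|Y-X\|_F^2$. So $X$ is the only minimizer, and $t\notin T_2$.

Thus $T_1$ and $T_2$ are disjoint. Since $0\in T_1$ and $[0,1]$ is connected, $1\in T_1$. The previous paragraph with $t=1$ gives all the assertions.
\end{proof}

Until the end of Section~\ref{sec4}, the symbols $\oX,\oG,s,\ha$ keep this meaning.

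\begin{remark}
For the loss \eqref{LS}, case (A) shows that every point at distance less than $\tau$ from $\mathcal A(M)$ has a unique nearest point in $\mathcal A(\Omega_r)$. The order $\alpha\sigma/\sqrt\beta$ is the one suggested by Federer's estimate for the reach of a diffeomorphic image \cite{Fed}. Here $\mathcal A$ need not be injective.
\end{remark}

\subsection{$\ell_{2,0}$-norm regularized factorization}

For $X\in\Omega_\kappa$, a singular value decomposition shows that the set
\[
 \W(X):=\{(U,V)\mid UV^\T=X,\ U^\T U=V^\T V,\ \|U\|_{2,0}=\|V\|_{2,0}=\rank(X)\}
\]
is nonempty. If $UV^\T=X$, then $\rank(X)\le\min\{\|U\|_{2,0},\|V\|_{2,0}\}$. So $\Psi(U,V)\ge\nu f(X)+\rank(X)$, with equality exactly on $\W(X)$. As in \cite[Lemma 3.2]{BTP}, it follows that $\argmin\Psi$ is the union of the sets $\W(X)$ over the minimizers $X$ of $2f+\lambda^2\rank$ on $\Omega_\kappa$. In particular, if $\eps<\tau$, every global minimizer with a product of rank $r$ lies in $\W(\oX)$.

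To exclude larger ranks in case (B), we say that (B$^+$) holds if (B) holds and the first inequality in \eqref{RSC} is valid whenever $\rank(Y-X)\le r+\kappa$.

\begin{proposition}\label{window}
Let {\rm(A)} or {\rm(B$^+$)} hold with $\eps<\tau$. There is $\lambda_0\in[0,\eps]$ with $\lambda_0<\sqrt\alpha s$ such that
\begin{equation}\label{over}
 2f(\oX)-2f(Y)\le(k-r)\lambda_0^2\qquad\text{whenever }r<k=\rank(Y)\le\kappa,
\end{equation}
and $\argmin\Psi=\W(\oX)$ for all $\lambda\in(\lambda_0,\sqrt\alpha s)$. This range includes every $\lambda$ with $\eps<\lambda<\sqrt\alpha\sigma-\eps$.
\end{proposition}
\begin{proof}
In case (A), take $\lambda_0^2=2f(\oX)\le\eps^2$. Then \eqref{over} follows from $f\ge0$. By \eqref{RSC} and Lemma~\ref{mirsky},
\[
 \lambda_0^2\le2f(M)-\alpha(\sigma-s)^2<\tfrac12\alpha\sigma^2-\alpha(\sigma-s)^2\le\alpha s^2 .
\]
In case (B$^+$), take $\lambda_0=\min\{\eps,\|\oG\|/\sqrt\alpha\}<\sqrt\alpha s$. By \eqref{RSC} and Lemma~\ref{mirsky}, the left side of \eqref{over} is at most $(k-r)\|\oG\|^2/\alpha$. With $N=\nabla f(M)$, it is also at most
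\begin{align*}
 2f(M)-2f(Y)&\le2\|N\|_{(r+k)}\|Y-M\|_F-\alpha\|Y-M\|_F^2\\
 &\le\frac{\|N\|_{(r+k)}^2}{\alpha}\le\frac{r+k}{2r+1}\,\eps^2\le(k-r)\eps^2 .
\end{align*}
So \eqref{over} holds in both cases, and it excludes ranks above $r$ when $\lambda>\lambda_0$. If $\rank(Y)=k<r$, then \eqref{RSC} and Lemma~\ref{mirsky} give $2f(Y)-2f(\oX)\ge(r-k)\alpha s^2$. This excludes ranks below $r$ when $\lambda<\sqrt\alpha s$. Finally, $\sqrt\alpha s\ge\sqrt\alpha\sigma-\eps$.
\end{proof}

\subsection{DC regularized factorizations}

The exact penalty results of \cite{BTP} assume noiseless least squares or a coercive factored loss; see also \cite{LBT} for equivalent relaxations of column-sparse models. The next result needs neither assumption. As in \cite[Proposition 3.3]{BTP}, the balancing term controls the partner of a short column.

\begin{proposition}\label{penalty}
Let $f\in\mathscr F_1(\alpha,\beta)$, and suppose that $\Psi$ attains its minimum value $v$. Then $\argmin\Theta_\rho=\argmin\Psi$ for all
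\[
 \rho>\overline\rho:=t_\phi\max\big\{1,C\sqrt{8\nu\beta v}\big\},\qquad
 \text{where }C:=\big(1+2\sqrt{v/\mu}\big)^{1/2}.
\]
\end{proposition}
\begin{proof}
Since $\Theta_\rho\le\Psi$, it suffices to show that $\Theta_\rho(U,V)\le v$ implies $\Theta_\rho(U,V)=\Psi(U,V)$. For such a pair put $a=\nu f(UV^\T)$,
\[
 K=\big\{j\mid\rho\min\{\|U_j\|,\|V_j\|\}<t_\phi\big\},\qquad
 p=\tfrac12\textstyle\sum_{j\in K}\big[\theta(\rho\|U_j\|)+\theta(\rho\|V_j\|)\big].
\]
Then $a+p+\kappa-|K|\le v$. The balancing term gives $\big|\|U_j\|^2-\|V_j\|^2\big|\le2\sqrt{v/\mu}$, so $\max\{\|U_j\|,\|V_j\|\}\le C$ for $j\in K$. By \eqref{theta}, $\sum_{j\in K}\|U_j\|\|V_j\|\le2Ct_\phi p/\rho$.

Suppose that $p>0$, and let $X'=\sum_{j\notin K}U_jV_j^\T$. Applying Lemma~\ref{smooth}(i) once for each $j\in K$ gives
\[
 \sqrt{\nu f(X')}\le\sqrt a+\frac{\sqrt{2\nu\beta}\,Ct_\phi p}{\rho}<\sqrt a+\frac{p}{2\sqrt v}\le\sqrt{a+p},
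\]
where the last step uses $a+p\le v$. Hence $\Psi<v$ on $\W(X')$, a contradiction. So $p=0$, the columns indexed by $K$ vanish in both factors, and $\Theta_\rho(U,V)=\Psi(U,V)$.
\end{proof}

\section{KL property of exponent $1/2$ of $\Psi$ and $\Theta_\rho$}\label{sec4}

Throughout this section Assumption~\ref{ass} holds with $\eps<\tau$, and
\[
 \gamma:=s\min\Big\{\frac{\nu\ha}{4},\,4\mu\Big\},\qquad
 \eta_0:=\frac{\nu\ha^2s^2}{4\alpha+2\beta}.
\]

\subsection{KL property of exponent $1/2$ of $\Psi$}

We begin with a gradient inequality on the matrices of rank $r$, and then transfer it to the factors.

\begin{lemma}\label{PL}
Let $\rank(X)=r$ and $\|X-\oX\|_F^2\le\ha s^2/(2\alpha+\beta)$. Let $P$ and $Q$ be the orthogonal projectors onto the column and row spaces of $X$, and let $G=\nabla f(X)$. Then
\[
 \|PG\|_F^2+\|GQ\|_F^2\ge\tfrac12\ha\,[f(X)-f(\oX)].
\]
\end{lemma}
\begin{proof}
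Put $P^\perp=I-P$, $Q^\perp=I-Q$, $\Delta=X-\oX$ and $R=P^\perp\oX Q^\perp=-P^\perp\Delta Q^\perp$. Then $\langle\Delta,R\rangle=-\|R\|_F^2$ and $R=(P^\perp\Delta)\oX^\dagger(\Delta Q^\perp)$. Consequently,
\begin{equation}\label{R}
 \|R\|_F\le\|R\|_*\le\frac{\|P^\perp\Delta\|_F^2+\|\Delta Q^\perp\|_F^2}{2s}
 \le\frac{\|\Delta\|_F^2+\|R\|_F^2}{2s}\le\frac{\|\Delta\|_F^2}{s}.
\end{equation}
In particular, $\langle\oG,R\rangle\ge-\frac12(\alpha-\ha)(\|\Delta\|_F^2+\|R\|_F^2)$. The columns of $\Delta$ and $R$ lie in the sum of the column spaces of $X$ and $\oX$, which has dimension at most $2r$. So \eqref{interp} applies with $Y=\oX$ and gives
\begin{align*}
 \langle G,\Delta+R\rangle
 &\ge f(X)-f(\oX)+\tfrac\alpha2\|\Delta\|_F^2-c\|R\|_F^2+\langle\oG,R\rangle\\
 &\ge f(X)-f(\oX)+\tfrac12\ha\|\Delta\|_F^2-\tfrac12(2\alpha+\beta)\|R\|_F^2
 \ \ge\ f(X)-f(\oX).
\end{align*}
The last step uses \eqref{R} and the bound on $\|\Delta\|_F$. On the other hand,
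\[
 \langle G,\Delta+R\rangle=\langle G-P^\perp GQ^\perp,\Delta\rangle
 \le\big(\|PG\|_F^2+\|GQ\|_F^2\big)^{1/2}\|\Delta\|_F .
\]
Since $\|\Delta\|_F^2\le2[f(X)-f(\oX)]/\ha$ by \eqref{QG}, the assertion follows.
\end{proof}

Let $(\oU,\oV)\in\W(\oX)$. Balance implies that both factors have the same set $J$ of nonzero columns, with $|J|=r$. If $S=\oU_J^\T\oU_J=\oV_J^\T\oV_J$, the nonzero eigenvalues of $\oX^\T\oX$ are those of $S^2$. Hence
\begin{equation}\label{factors}
 \sigma_r(\oU_J)=\sigma_r(\oV_J)=\sqrt s .
\end{equation}
Write $\mathcal U:=\{(U,V)\mid\max\{\|U-\oU\|,\|V-\oV\|\}\le\sqrt s/4\}$. On $\mathcal U$ both $\sigma_r(U_J)$ and $\sigma_r(V_J)$ are at least $\frac34\sqrt s$, so the columns in $J$ are nonzero.

\begin{lemma}\label{lift}
If $(U,V)\in\mathcal U\cap\mathcal S_J$ and $F(U,V)-F(\oU,\oV)\le\eta_0$, then
\[
 \|\nabla F(U,V)\|_F^2\ge\gamma\,[F(U,V)-F(\oU,\oV)].
\]
\end{lemma}
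\begin{proof}
The matrix $X=U_JV_J^\T$ has rank $r$, and by \eqref{QG} it satisfies the hypothesis of Lemma~\ref{PL}. In the notation of Lemmas~\ref{subdiff} and \ref{PL},
\begin{align*}
 \|\nabla F(U,V)\|_F^2&\ge\tfrac9{16}s\Big[\nu^2\big(\|GQ\|_F^2+\|PG\|_F^2\big)+2\mu^2\|B\|_F^2\Big]\\
 &\ge\tfrac9{32}s\nu\ha\cdot\nu[f(X)-f(\oX)]+\tfrac92s\mu\cdot\tfrac\mu4\|B\|_F^2 .
\end{align*}
The right side is at least $\gamma[F(U,V)-F(\oU,\oV)]$.
\end{proof}

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold with $\eps<\tau=\alpha\sigma/\sqrt{\alpha+L}$, and let $\nu,\mu>0$.

{\rm(i)} $\Psi$ has the KL property of exponent $1/2$, with modulus $\gamma$, at every $(\oU,\oV)\in\W(\oX)$. In particular, it has this property at every global minimizer with a product of rank $r$.

{\rm(ii)} Suppose that {\rm(A)} or {\rm(B$^+$)} holds and $\eps<\lambda<\sqrt\alpha\sigma-\eps$. Then $\argmin\Psi=\W(\oX)$. For every global minimizer $(\oU,\oV)$, the inequality
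\begin{equation}\label{KL}
 \dist^2(0,\partial\Psi(U,V))\ge\gamma\,[\Psi(U,V)-\Psi(\oU,\oV)]
\end{equation}
holds at all $(U,V)\in\mathcal U$ with $\Psi(U,V)-\Psi(\oU,\oV)<\min\{\frac12,\,1-\eps^2/\lambda^2,\,\eta_0\}$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{subdiff} and \ref{lift}, \eqref{KL} holds at the points of $\mathcal U\cap\mathcal S_J$ where $\Psi-\Psi(\oU,\oV)\le\eta_0$. It remains to exclude the points of $\mathcal U\setminus\mathcal S_J$. At such a point the regularizer is at least $r+\frac12$.

(i) Near $(\oU,\oV)$ we have $F>F(\oU,\oV)-\frac14$. So $\Psi-\Psi(\oU,\oV)>\frac14$ at all nearby points outside $\mathcal S_J$.

(ii) Proposition~\ref{window} identifies the global minimizers. Let $(U,V)\in\mathcal U\setminus\mathcal S_J$ and $k=\rank(UV^\T)$. If $k\le r$, then $f(UV^\T)\ge f(\oX)$, and so $\Psi(U,V)-\Psi(\oU,\oV)\ge\frac12$. If $k>r$, then \eqref{over} gives $\Psi(U,V)-\Psi(\oU,\oV)\ge(k-r)(1-\lambda_0^2/\lambda^2)\ge1-\eps^2/\lambda^2$.
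\end{proof}

\begin{remark}
Under \eqref{old}, case (A) applies with $\eps=0$, $\oX=M$, $\ha=\alpha$ and $\eta_0>\frac12$. So \eqref{KL} holds on the whole region considered in \cite[Theorem 4.1]{BTP}. The modulus given there is at most $\min\{10^{-6}\nu\alpha\sigma_r^8/\sigma_1^7,\,2\mu\sigma_r\}$, whereas ours is $\min\{\nu\alpha\sigma_r/4,\,4\mu\sigma_r\}$.
\end{remark}

\subsection{KL property of exponent $1/2$ of $\Theta_\rho$}

The case distinction below follows \cite[Theorem 4.2]{BTP}. No further condition on $\theta$ is needed.

\begin{theorem}\label{mainDC}
Let Assumption~\ref{ass} hold with $\eps<\tau$. For $\rho>t_\phi/\sqrt s$, the function $\Theta_\rho$ has the KL property of exponent $1/2$, with modulus $\gamma$, at every point of $\W(\oX)$. Under the hypotheses of Theorem~\ref{main}{\rm(ii)}, for every $\rho>\overline\rho$ it has this property at all of its global minimizers.
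\end{theorem}
\begin{proof}
Fix $(\oU,\oV)\in\W(\oX)$ and put $\zeta=\rho/(8t_\phi)$. Since $\oG\,\oV=0$ and $\oG^\T\oU=0$, we have $\nabla F(\oU,\oV)=0$. By \eqref{factors} and continuity, there is an open neighborhood of $(\oU,\oV)$ in $\mathcal U$ on which
\begin{itemize}
\item $\rho\|U_j\|,\ \rho\|V_j\|>t_\phi$ for $j\in J$, and $\theta(\rho\|U_j\|),\ \theta(\rho\|V_j\|)<\frac12$ for $j\notin J$;
\item $\|\nabla F(U,V)\|_F<\zeta$ and $\Theta_\rho(U,V)-\Theta_\rho(\oU,\oV)<\min\{\eta_0,\zeta^2/\gamma\}$.
\end{itemize}
Let $(U,V)$ belong to this neighborhood.

\smallskip\noindent
{\bf Case 1:} $(U,V)\in\mathcal S_J$. The KL inequality follows from Lemmas~\ref{subdiff} and \ref{lift}.

\smallskip\noindent
{\bf Case 2:} $(U,V)\notin\mathcal S_J$, say $U_j\ne0$ with $j\notin J$. Put $t=\rho\|U_j\|\in(0,t_\phi)$. By concavity, every chord of $\theta$ in $[0,t]$ has slope at least $(1-\theta(t))/(t_\phi-t)\ge1/(2t_\phi)$. Moving $U_j$ in the unit direction $-U_j/\|U_j\|$ therefore decreases the regularizer at rate at least $2\zeta$, and $\Theta_\rho$ at initial rate at least $\zeta$. So every regular subgradient has norm at least $\zeta$. The points of Case 2 form an open set, so the same bound holds for limiting subgradients. Hence
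$\dist^2(0,\partial\Theta_\rho(U,V))\ge\zeta^2\ge\gamma[\Theta_\rho(U,V)-\Theta_\rho(\oU,\oV)]$.

\smallskip
For the last assertion, Proposition~\ref{penalty} gives $\argmin\Theta_\rho=\W(\oX)$. Moreover, $v\ge1$ and $\nu\beta s^2\ge\nu\alpha s^2>2$. Thus $\overline\rho^{\,2}\ge t_\phi^2\sqrt{8\nu\beta}>t_\phi^2/s$, and the first assertion applies.
\end{proof}

\section{Sharpness of the noise thresholds}

In this section $0<\alpha<\beta$, $r<m$ and $r\le\kappa$. Rows and columns are numbered from $0$, and $E_{ij}$ denotes a matrix unit. Given $1\le l\le r$ and $s>0$, let
\[
 \oX=\sum_{i=1}^rs_iE_{ii},\quad Z=\oX+sE_{00},\qquad
 \text{where }s_1=\dots=s_l=s\text{ and }s_i>s\text{ for }i>l .
\]
Let $\mathcal P$ be an orthogonal projector on the space $\R^{m\times n}$ and $\mathcal H=\alpha\mathcal I+(\beta-\alpha)\mathcal P$. The least squares loss
\begin{equation}\label{ex}
 f(X)=\tfrac12\big\|\mathcal H^{1/2}(X-\oX)-\alpha s\,\mathcal H^{-1/2}(E_{00})\big\|_F^2
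\end{equation}
belongs to $\mathscr F_k(\alpha,\beta)$ for every $k$. Expanding the square gives
\begin{equation}\label{expand}
 2f(X)-2f(\oX)=\alpha\big(\|X-Z\|_F^2-s^2\big)+(\beta-\alpha)\|\mathcal P(X-\oX)\|_F^2 .
\end{equation}
For a unit vector $x=(x_0,\dots,x_l)$, put $\Delta_x=s(E_{00}-xx^\T)$, where $xx^\T$ is padded with zeros. Then $\|\Delta_x\|_F^2=2s^2(1-x_0^2)$. By the Eckart--Young theorem, the nearest points to $Z$ in $\Omega_r$ are exactly the matrices $Z-sxx^\T=\oX+\Delta_x$. Write $e_0=(1,0,\dots,0)$.

\begin{lemma}\label{bad}
Let $f$ be given by \eqref{ex}, and suppose that $\mathcal P(\Delta_x)=0$ only for $x=\pm e_0$.

{\rm(i)} $\oX$ is the unique minimizer of $f$ on $\Omega_r$. If $2f(\oX)<\lambda^2<\alpha s^2$, then $\argmin\Psi=\W(\oX)$.

{\rm(ii)} Suppose that there are unit vectors $x(t)\to e_0$, $t\downarrow0$, with $t=O(\|\Delta_{x(t)}\|_F)$ and $\|\mathcal P(\Delta_{x(t)})\|_F=O(t^q)$. Then neither $\Psi$ nor $\Theta_\rho$ with $\rho>t_\phi/\sqrt s$ has the KL property of an exponent below $1-1/(2q)$ at any point of $\W(\oX)$.
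\end{lemma}
\begin{proof}
(i) Both terms on the right of \eqref{expand} are nonnegative on $\Omega_r$, and they vanish together only at $\oX$. If $\rank(X)=k<r$, the first term is at least $(r-k)\alpha s^2$. Ranks above $r$ are excluded by $f\ge0$ and $2f(\oX)<\lambda^2$.

(ii) Suppose that one of these functions has exponent $\vartheta$ at $(\oU,\oV)\in\W(\oX)$, and let $J$ index the nonzero columns. By Lemma~\ref{subdiff} and \eqref{factors}, the restriction of $F$ to $\mathcal S_J$ has exponent $\vartheta$ there. By (i), $(\oU,\oV)$ minimizes this restriction, and all its minimizers have product $\oX$.

Choose rotations $O_t\to I$ of $\R^{l+1}$ with $O_te_0=x(t)$, and extend them by the identity to $\R^m$ and $\R^n$. The pair $(O_t\oU,O_t\oV)\in\mathcal S_J$ is balanced and has product $\oX+\Delta_{x(t)}$. By \eqref{expand}, its $F$-value exceeds the minimum by $O(t^{2q})$. Since the product map is locally Lipschitz, Lemma~\ref{growth} gives $\|\Delta_{x(t)}\|_F=O(t^{2q(1-\vartheta)})$. Hence $2q(1-\vartheta)\le1$.
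\end{proof}

Part (ii) of the next theorem uses repeated squaring, a classical source of large {\L}ojasiewicz exponents \cite{Kol}. Ding \cite{Ding} uses the same device for factorized semidefinite programs.

\begin{theorem}\label{sharp}
Fix $0<\alpha<\beta$ and $\sigma,\mu>0$.

{\rm(i)} For each of {\rm(A)} and {\rm(B$^+$)}, there are a least squares loss $f$ and a matrix $M$ that satisfy it with $\eps=\tau$, and a nonempty open interval $\Lambda$ containing every $\lambda$ with $\tau<\lambda<\sqrt\alpha\sigma-\tau$, such that the following holds for $\lambda\in\Lambda$. The global minimizers of $\Psi$ have products of rank $r$, and at none of them does $\Psi$ have the KL property of an exponent below $3/4$.

{\rm(ii)} Let $r\ge2$, $\eps>\alpha\sigma/\sqrt\beta$ and $\alpha\sigma/\sqrt\beta<\lambda<\sqrt\alpha\sigma$. There are a least squares loss $f$ and a matrix $M$ satisfying {\rm(A)} for which the same conclusion holds with $1-2^{-r-1}$ in place of $3/4$.

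Both statements also hold for $\Theta_\rho$ with $\rho$ sufficiently large.
\end{theorem}
\begin{proof}
(i) Take $l=1$, $s=L\sigma/(\alpha+L)$ and $s_i=\sigma$ for $i\ge2$, and let $\mathcal P$ project onto $\R E_{00}$. Then $\|\mathcal P(\Delta_x)\|_F=sx_1^2$, so Lemma~\ref{bad} applies with $x(t)=(\cos t,\sin t)$ and $q=2$. Since $2f(\oX)=\alpha^2s^2/\beta$, we may take $\Lambda=(\alpha s/\sqrt\beta,\sqrt\alpha s)$. By \eqref{tau}, $\tau\ge\alpha s/\sqrt\beta$ and $\tau\ge\sqrt\alpha(\sigma-s)$, so $\Lambda$ contains the stated values.

It remains to choose $M$. In case (A), let $M=\oX+(\sigma-s)E_{11}$. Then $\sigma_r(M)=\sigma$ and
\[
 2f(M)=\alpha^2s^2/\beta+\alpha(\sigma-s)^2=\tau^2 .
\]
In case (B$^+$), let $M=\oX-sE_{11}+\sigma yy^\T$, where $y=(y_0,y_1)$ is a unit vector with $w:=\sigma y_0^2=\alpha s/(2c)$. Again $M$ has rank $r$ and $\sigma_r(M)=\sigma$. Now $\nabla f(M)=\alpha(\sigma yy^\T-sE_{00}-sE_{11})+2dwE_{00}$, so
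\begin{align*}
 \|\nabla f(M)\|_F^2&=\alpha^2\big[(\sigma-s)^2+s^2\big]+4dw(cw-\alpha s)\\
 &=\alpha^2(\sigma-s)^2+\alpha^3s^2/c=\alpha\tau^2 .
\end{align*}

(ii) Take $l=r$, $s=\sigma$ and $M=\oX$. For $\delta>0$, let $\mathcal P$ project onto the span of the mutually orthogonal matrices
\[
 E_{00}+\delta E_{02},\qquad E_{ii}-E_{0,i+1}\ \ (2\le i<r),\qquad E_{rr}.
\]
Their inner products with $\Delta_x/s$ are, respectively,
\begin{equation}\label{chain}
 1-x_0^2-\delta x_0x_2,\qquad x_0x_{i+1}-x_i^2\ \ (2\le i<r),\qquad -x_r^2 .
\end{equation}
If all of these vanish, then successively $x_r=\dots=x_2=0$ and $x_0^2=1$. For small $t>0$ put
\[
 z_i=t^{2^{i-1}}\ \ (2\le i\le r),\qquad
 z_1=\Big(\delta t^2-\sum_{i=2}^rz_i^2\Big)^{1/2},\qquad
 x(t)=\frac{(1,z_1,\dots,z_r)}{\sqrt{1+\delta t^2}} .
\]
At the unit vector $x(t)$, all expressions in \eqref{chain} vanish except the last, which is $O(t^{2^r})$. Also $1-x_0(t)^2=\delta t^2/(1+\delta t^2)$. So Lemma~\ref{bad}(ii) applies with $q=2^r$. Finally,
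\[
 2f(M)=\alpha^2\sigma^2\,\frac{\beta^{-1}+\delta^2\alpha^{-1}}{1+\delta^2}<\min\{\eps^2,\lambda^2\}
\]
for small $\delta$. Thus (A) holds and Lemma~\ref{bad}(i) applies.

The assertions on $\Theta_\rho$ follow from Lemma~\ref{bad}(ii) and Proposition~\ref{penalty}.
\end{proof}

In case (A), the level $\alpha\sigma/\sqrt\beta$ equals $\tau\sqrt{1+\alpha/\beta}<\sqrt2\,\tau$. So at less than $\sqrt2$ times the threshold there is no exponent below one that is valid for all ranks. We can now describe the admissible parameters exactly.

\begin{corollary}\label{iff}
Fix $r<\min\{m,\kappa\}$, $0<\alpha<\beta$, $\sigma,\nu,\mu>0$, $\eps\ge0$, and one of the conditions {\rm(A)}, {\rm(B$^+$)}. The following are equivalent.
\begin{itemize}
\item[\rm(a)] For all $f$ and $M$ satisfying this condition, every global minimizer of $\Psi$ has a product of rank $r$, and $\Psi$ has the KL property of exponent $1/2$ there.
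\item[\rm(b)] $\displaystyle\eps<\min\Big\{\sqrt{2/\nu},\ \ \sqrt\alpha\,\sigma-\sqrt{2/\nu},\ \ \frac{\alpha\sigma}{\sqrt{\alpha+L}}\Big\}$.
\end{itemize}
\end{corollary}
\begin{proof}
Theorem~\ref{main}(ii) shows that (b) implies (a). Suppose that (b) fails. If $\eps<\lambda<\sqrt\alpha\sigma-\eps$, then $\eps\ge\tau$, and (a) fails by Theorem~\ref{sharp}(i).

Otherwise take $M=\sigma\sum_{i=1}^rE_{ii}$ and $f=\frac\alpha2\|\cdot-Y\|_F^2$. Both conditions hold if $\sqrt\alpha\|Y-M\|_F\le\eps$. The function $2f+\lambda^2\rank$ is minimized by discarding the singular values of $Y$ below $\lambda/\sqrt\alpha$, and those equal to $\lambda/\sqrt\alpha$ may be kept or discarded. If $\lambda\ge\sqrt\alpha\sigma-\eps$, obtain $Y$ from $M$ by replacing one entry $\sigma$ with $\min\{\sigma,\lambda/\sqrt\alpha\}$. Then some minimizer has rank below $r$. In the remaining case $\lambda\le\eps$ and $\lambda<\sqrt\alpha\sigma$. Then $Y=M+(\lambda/\sqrt\alpha)E_{00}$ is itself a minimizer, of rank $r+1$.
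\end{proof}

\begin{remark}
In terms of the spectral norm, case (B) gives the sufficient condition
\[
 \|\nabla f(M)\|<\alpha\sigma\sqrt{\frac{2\alpha}{(2r+1)(3\alpha+\beta)}} .
\]
For $r\ge2$ and $\beta\ge2\alpha$ this is optimal within a factor $10$. Indeed, take $l=1$, $s=\sigma$ and $H=(r-1)^{-1/2}\sum_{i=2}^rE_{ii}$, and let $\mathcal P$ project onto $\R(\sqrt\beta E_{00}+\sqrt\alpha H)$. Then $2f(\oX)<\alpha s^2$, and Lemma~\ref{bad} applies with $q=2$. For $M=\oX+\frac{c\sigma}{d}\sqrt{\alpha/\beta}\,H$ we get $\sigma_r(M)=\sigma$ and $\nabla f(M)=(\alpha\sigma\sqrt{\alpha\beta}/d)H$, whose spectral norm is $\alpha\sigma\sqrt{\alpha\beta}/(d\sqrt{r-1})$.
\end{remark}

\begin{remark}
These results also bear on the open underparametrized sensing case of \cite[Table 1]{JO}, which concerns $g(U,V)=f(UV^\T)$ with $\kappa=r$. If $\eps<\tau$, the minimizers of $g$ are the factorizations of $\oX$. Their factors have full column rank, so Lemma~\ref{PL} gives exponent $1/2$ at each of them. Conversely, the proof of Lemma~\ref{bad}(ii) applies to $g$ directly. The operator in \eqref{ex} is invertible and $f(\oX)>0$, so its data are exact measurements of a matrix of rank larger than $r$. Hence no positive bound on the restricted isometry constant guarantees an exponent below $1-2^{-r-1}$ for that problem.
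\end{remark}

\section{Conclusions}

We have established the KL property of exponent $1/2$ of $\Psi$ and $\Theta_\rho$ for noisy data, general smooth losses and any finite restricted condition number. For two measures of the noise, the thresholds are exact in the worst case over the class of losses, and least squares losses attain them. We have not determined the exact worst-case exponent at and above the threshold, where Theorem~\ref{sharp} gives only lower bounds. Entrywise sampling, which does not satisfy \eqref{RSC} unless all entries are observed, also remains to be treated.

\end{document}
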